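# An exact parametrization condition for diagonal proximal penalty and viscosity methods in Hilbert space

Claude

*Autonomous unpublished manuscript*

A diagonal method makes one proximal iteration on a penalized objective and then tightens the penalty. We determine which schedules make such a method solve every feasible coercive convex program in an infinite-dimensional Hilbert space, in the sense that the iterates are bounded and all their weak cluster points are optimal. No constraint qualification, error bound, compactness or optimal path is assumed. For monotone sequences of exterior penalties and bounded nonsummable steps, we give a necessary and sufficient condition that involves the schedule alone. When it holds, the hybrid projection-proximal algorithm succeeds for any fixed relative error tolerance below one. When it fails, there is a program with a unique solution on which the exact proximal iteration has no weak limit from any starting point. With constant steps and $\varepsilon_k\searrow0$, the exponential penalty satisfies the condition if and only if $\varepsilon_{k+1}/\varepsilon_k\to1$. The viscosity method $f+\varepsilon_kh$ with constant steps satisfies it for $\varepsilon_k=k^{-a}$, $0<a<1$, but not for $\varepsilon_k=1/k$.

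*Key words:* diagonal iteration; hybrid proximal method; exterior penalty; viscosity selection; weak convergence

*MSC2020 Subject Classification:* Primary: 90C25, 65K05; Secondary: 90C48, 34G25

---

## 1. Introduction

Let $H$ be a real Hilbert space and let $\Gamma_0(H)$ be the set of closed proper convex functions on $H$. We write $\partial_\delta$ for the $\delta$-subdifferential and $s^+=\max\{s,0\}$. Given $h,c_1,\dots,c_m\in\Gamma_0(H)$, consider the program
$$\bar h=\min\{h(x)\mid c_i(x)\le0,\ i=1,\dots,m\}.\tag{1}$$
We call it *admissible* if $h$ is finite at some feasible point and $\max\{h,c_1,\dots,c_m\}$ is coercive, meaning that its sublevel sets are bounded. The solution set $S$ is then nonempty. Put
$$c=\max_ic_i^+,\qquad S_\eta=\{x\in H\mid h(x)\le\bar h+\eta,\ c(x)\le\eta\}\quad(\eta>0).$$

We approximate (1) by the functions
$$f_k(x)=h(x)+\sum_{i=1}^mP_k(c_i(x)),\tag{2}$$
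with the convention $P_k(\infty)=\infty$. The penalties are subject to the following hypotheses.

- **(P1)** Each $P_k\in\Gamma_0(\mathbb R)$ is nondecreasing, nonconstant and finite near $0$.
- **(P2)** As $k\to\infty$, $P_k(s)\to0$ for $s\le0$ and $P_k(s)\to\infty$ for $s>0$.
- **(P3)** For $s\ge0$, the quantity $Q_k(s):=P_k(s)-P_k(0)$ is nondecreasing in $k$.

Power penalties, the exponential penalty and shifted barriers are of this type. So is the viscosity method, after a change of scale.

The algorithm under study is the diagonal hybrid projection-proximal point algorithm (DHP-PPA) of Alvarez, Carrasco and Pichard [1], which builds on the method of Solodov and Svaiter [16, 17]. Fix a tolerance $\sigma\in[0,1)$.

- **Proximal step.** Find $z^k$ and $g^k\in\rho_k\partial_{\delta_k}f_k(y^k)$, where $y^k=x^k+(z^k-x^k)/\rho_k$, such that
$$\|z^k-x^k+\lambda_kg^k\|^2\le\sigma^2\big(\|z^k-x^k\|^2+\|\lambda_kg^k\|^2\big).\tag{3}$$
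- **Projection step.** Keep $x^{k+1}=x^k$ when $g^k=0$. In all other cases,
$$x^{k+1}=x^k-\beta_kg^k,\qquad\beta_k=\langle g^k,x^k-z^k\rangle/\|g^k\|^2.\tag{4}$$

We assume throughout that, for some constants $\Lambda\ge1$, $R_1$ and $R_2$,
$$0<\lambda_k\le\Lambda,\qquad\sum\lambda_k=\infty,\qquad0<R_1\le\rho_k\le R_2<2,\tag{5}$$
and that the errors $\delta_k\ge0$ satisfy
$$\sum\lambda_k(\delta_k-\eta)^+<\infty\quad\text{for every }\eta>0.\tag{6}$$
Either $\sum\lambda_k\delta_k<\infty$ or $\delta_k\to0$ implies (6). The *exact iteration* $x^{k+1}=(I+\lambda_k\partial f_k)^{-1}x^k$ is an instance of (3)–(4) for every $\sigma$.

Most convergence theorems for diagonal methods tie the schedule to the unknown geometry of the problem. Under a *fast* parametrization, a series measuring the approximation error is required to converge; see [10] and [1, Theorems 3.1 and 4.1]. The conjugate-function condition of Attouch and Czarnecki [4], its discrete versions [5, 13] and its refinement in [2] belong to this family. Under a *slow* parametrization, a series of strong convexity moduli is required to diverge; see [3, 10, 12] and [1, Theorem 4.2].

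More is known in finite dimension, both for penalty methods [7, 11] and for viscosity methods. For the latter, Cabot [9] and Solodov [15] showed that a nonsummable viscosity parameter drives the iterates towards a bounded solution set. The recent account in [8, §1.2] notes that, without geometric assumptions, conclusions of this kind are generally confined to finite dimension. For the DHP-PPA, the viscosity theorem [1, Theorem 4.3] needs finite dimension and a common minimizer of the two functions. Remark 4.4 of [1] asks for a slow parametrization result without the common minimizer.

We answer this question as part of a more general one: which schedules $(\lambda_k,P_k)$ work for all admissible programs? Define
$$t_k=\sum_{j<k}\lambda_j,\qquad Q(t,s)=Q_k(s)\quad\text{for }t_k\le t<t_{k+1}.$$
The answer is the following condition.

**(C)** *For all $A>0$, $\eta>0$ and $\theta\in(0,1)$ there is $M>0$ such that, for all $\tau\ge M$ and $s>0$,*
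$$\int_{\tau-M}^{\tau}Q(t,s)\,dt\le A\quad\Longrightarrow\quad Q(\tau+A,\theta s)\le\eta.$$

Informally, a constraint violation that has been cheap for a long time must not become expensive within a bounded time.

**THEOREM 1.1.** *Let $\dim H=\infty$, let $(P_k)$ satisfy* (P1)–(P3), *and let $(\lambda_k)$ be positive, bounded and nonsummable. The following are equivalent.*

*(a) Condition* (C) *holds.*

*(b) For every admissible program, every sequence generated by* (3)–(4) *under* (5)–(6) *is bounded and satisfies $\operatorname{dist}(x^k,S_\eta)\to0$ for all $\eta>0$.*

*(c) For every feasible program with one Lipschitz convex constraint and a strictly convex coercive objective with Lipschitz gradient, the exact iteration converges weakly from at least one starting point.*

Statement (b) implies that all weak cluster points are optimal, so the whole sequence converges weakly when the solution is unique. We make no claim about convergence of the whole sequence when there are several solutions.

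With constant steps, Examples 3.1–3.3 give the following explicit forms of (C).

| Approximation | Schedules considered | (C) holds if and only if |
|---|---|---|
| $h+\varepsilon_k\sum_i\exp(c_i/\varepsilon_k)$ | $\varepsilon_k\searrow0$ | $\varepsilon_{k+1}/\varepsilon_k\to1$ |
| $h+b_k\sum_i(c_i^+)^2$ | $b_k\nearrow\infty$, $b_{k+1}/b_k$ has a limit | $b_{k+1}/b_k\to1$ |
| $f+\varepsilon_kh$ | $\varepsilon_k\searrow0$, $\sum\varepsilon_k=\infty$, $k\varepsilon_k$ monotone | $k\varepsilon_k\to\infty$ |

Thus two customary choices can fail in infinite dimension: a geometric update of the penalty parameter, and the viscosity parameter $1/k$. By contrast, exponential growth of the penalty is allowed in [4, Theorem 3.1], where the Attouch–Czarnecki condition is in force.

Section 2 collects the estimates that hold for every schedule. In §3 we prove that (C) is sufficient and compute it in examples. Its necessity is proved in §4. In §5 we treat the viscosity flow and approximation schemes that are jointly convex in the variable and the parameter.

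## 2. Preliminaries

Write $d_k=\|x^k-y^k\|$. Our first lemma repackages [1, Lemmas 2.2 and 2.3]. It holds for any sequence $(f_k)\subset\Gamma_0(H)$.

**LEMMA 2.1.** *Under* (3)–(5) *there are $\gamma>0$ and numbers $\alpha_k$, with $\alpha_k/\lambda_k$ between two positive constants, such that for all $v\in\operatorname{dom}f_k$,*
$$\|x^{k+1}-v\|^2+2\alpha_k\big[f_k(y^k)-f_k(v)-\delta_k\big]+\gamma d_k^2\le\|x^k-v\|^2.\tag{7}$$
*Moreover, $\|x^{k+1}-x^k\|\ge(1-\sigma^2)R_1d_k$.*

PROOF. With $a=(x^k-z^k)/\lambda_k$, inequality (3) reads
$$2\langle g^k,a\rangle\ge(1-\sigma^2)(\|a\|^2+\|g^k\|^2).$$
If $g^k=0$, then $x^{k+1}=x^k=y^k$ and we take $\alpha_k=\lambda_k$. Otherwise the displayed inequality gives
$$\frac{1-\sigma^2}{2}\le\frac{\beta_k}{\lambda_k}\le\frac2{1-\sigma^2},\qquad\beta_k\|g^k\|\ge(1-\sigma^2)\rho_kd_k.$$
Since $\langle g^k,x^k-y^k\rangle=\beta_k\|g^k\|^2/\rho_k$, we have
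$$\|x^{k+1}-v\|^2=\|x^k-v\|^2-2\beta_k\langle g^k,y^k-v\rangle-(2/\rho_k-1)\beta_k^2\|g^k\|^2.$$
The $\delta_k$-subgradient inequality now yields (7) with $\alpha_k=\rho_k\beta_k$ and $\gamma=R_1(2-R_2)(1-\sigma^2)^2$. □

In the rest of this section and in §3, the program is admissible, (P1)–(P3) hold and $f_k$ is given by (2). We fix $\bar x\in S$ and normalize $\bar h=0$. Set
$$e_k=h(y^k)^++d_k^2/\lambda_k,$$
and let $e(t)=e_k$ and $s(t)=c(y^k)$ for $t_k\le t<t_{k+1}$. A nonnegative sequence $(\zeta_k)$ will be called *negligible* if, for every $M$, the sum of the $\zeta_k$ with $t_k\in[T-M,T]$ tends to $0$ as $T\to\infty$. By (6), $(\lambda_k\delta_k)$ is negligible.

**LEMMA 2.2.** *Under* (3)–(6), *the following hold.*

*(i) The points $\bar x$, $x^k$ and $y^k$ lie in a closed ball $\mathbb B$. We denote its diameter by $D$.*

*(ii) There are $K\ge1$ and a negligible sequence $(\zeta_k)$ such that, for all $v\in\mathbb B$,*
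$$\|x^{k+1}-v\|^2+\frac{\lambda_k}K\big[e_k+Q_k(c(y^k))\big]\le\|x^k-v\|^2+K\lambda_k\big[h(v)^++Q_k(c(v))\big]+\zeta_k.\tag{8}$$

*(iii) For every $M>0$,*
$$\limsup_{N\to\infty}\int_{t_N-M}^{t_N}\big[e(t)+Q(t,s(t))\big]dt\le KD^2.\tag{9}$$
*In particular, some weak cluster point of $(x^k)$ belongs to $S$.*

PROOF. Subtract $mP_k(0)$ from $f_k$; this does not affect the algorithm. Let $\pi_k=P_k(0)-P_k(-1)$, which tends to $0$. For $s\le0$, convexity and monotonicity give
$$-\pi_k(1+|s|)\le P_k(s)-P_k(0)\le0.$$
The $c_i$ have continuous affine minorants. Hence, for some $\omega_k\to0$,
$$h(x)+Q_k(c(x))-\omega_k(1+\|x\|)\le f_k(x)\le h(x)+mQ_k(c(x)).\tag{10}$$
In particular, $f_k(\bar x)\le0$.

(i) By convexity and coercivity there are $a>0$ and $R\ge\max\{1,2/a\}$ such that $\max\{h(x),c(x)\}\ge a\|x\|$ for $\|x\|\ge R$. Now $h$ has a continuous affine minorant, $Q_k(s)\ge sQ_k(1)$ for $s\ge1$, and $Q_k(1)\to\infty$. So for large $k$ we have $h(x)+Q_k(c(x))\ge a\|x\|$, and then $f_k(x)\ge1$, whenever $\|x\|\ge R$. On the ball of radius $R$, the $f_k$ are uniformly bounded below.

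Apply (7) with $v=\bar x$ and $k$ large. Apart from the summable term $2\alpha_k(\delta_k-1)^+$, the increment of $\|x^k-\bar x\|^2$ is at most $0$ if $\|y^k\|\ge R$, and at most $C-\gamma d_k^2$ otherwise, for a constant $C$. In the second case this bound is negative when $\|x^k\|$ is large. Therefore, for another constant $C'$,
$$\|x^{k+1}-\bar x\|^2\le\max\{\|x^k-\bar x\|^2,C'\}+2\alpha_k(\delta_k-1)^+.$$
It follows that $(x^k)$ is bounded. By (7) again, so is $(d_k)$.

(ii) Let $\nu_k=-\inf_{\mathbb B}\big(h+\tfrac12Q_k\circ c\big)\ge0$. We claim that $\nu_k\to0$. If not, along a subsequence there are $v^k\in\mathbb B$ with $h(v^k)+\frac12Q_k(c(v^k))\le-\nu<0$. Then $Q_k(c(v^k))$ is bounded, so $c(v^k)\to0$. A weak cluster point of $(v^k)$ is thus feasible with objective value at most $-\nu$, which is impossible.

On $\mathbb B$ we therefore have $h+Q_k\circ c\ge h^++\frac12Q_k\circ c-\nu_k$. Combining this with (7) and (10) gives (8), with $\zeta_k$ a constant multiple of $\lambda_k(\delta_k+\nu_k+\omega_k)$.

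(iii) To get (9), sum (8) with $v=\bar x$. Since $M$ is arbitrary, $e_k+Q_k(c(y^k))\to0$ along a subsequence. Along it, $d_k$, $h(y^k)^+$ and $c(y^k)$ tend to $0$, so the corresponding weak cluster points of $(x^k)$ are optimal. □

## 3. A general result on global convergence

To control $x^N$, we compare it with a well-chosen earlier iterate. This device is familiar from last-iterate estimates for subgradient methods [14]. The difficulty here is that the earlier iterate will be charged under later, stiffer penalties. The next lemma selects one that remains cheap after a slight contraction towards $\bar x$.

The lemma does not need $Q$ to be piecewise constant in $t$. It only uses that $Q$ is nondecreasing in $t$, and that each $Q(t,\cdot)$ is closed, convex, nondecreasing, finite near $0$, zero at $0$ and not identically zero.

**LEMMA 3.1.** *Assume* (C). *Given $E>0$ and $\eta,\theta\in(0,1)$, there is $M>\Lambda$ with the following property. Let $T\ge M$, and let $e,s:[T-M,T]\to[0,\infty]$ satisfy*
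$$\int_{T-M}^T\big[e(t)+Q(t,s(t))\big]dt\le E.$$
*Then there is $t\in[T-M,T-\Lambda]$ such that*
$$(T-t)e(t)\le\eta\qquad\text{and}\qquad\int_t^TQ(t',\theta s(t))\,dt'\le\eta.\tag{11}$$

PROOF. Reverse time by setting $R(r,s)=Q(T-r,s)$, which is nonincreasing in $r$. For $0<r\le T$ define
$$\bar s(r)=\max\Big\{s\ge0\ \Big|\ \int_0^rR(r',s)\,dr'\le\eta\Big\},\qquad\mu(r)=R\big(r,\bar s(r)/\theta\big).$$
The maximum is attained by Fatou's lemma, and it is positive and finite. Both $\bar s$ and $\mu$ are nonincreasing.

If (11) fails at $t=T-r$, then $e(t)>\eta/r$ or $s(t)>\bar s(r)/\theta$. In either case
$$e(t)+Q(t,s(t))\ge\mu_*(r):=\min\{\mu(r),\eta/r\}.\tag{12}$$
Let $\vartheta=\sqrt\theta$. We claim that for each $A\ge1$ there is $A'>A$, independent of $T$, such that for all $T\ge A'$,
$$\int_{A/2}^{A'}\mu_*(r)\,dr\ge\tfrac12(1-\vartheta)\eta.\tag{13}$$

Take $A'=A+M_A$, where $M_A$ is given by (C) for the constants $A$, $\eta/A$ and $\sqrt\vartheta$. Put $s_0=\bar s(A)$. Since $s_0/\sqrt\vartheta>s_0$,
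$$A\,Q(T,s_0/\sqrt\vartheta)\ge\int_0^AR(r,s_0/\sqrt\vartheta)\,dr>\eta.$$
The contrapositive of (C), at $\tau=T-A$ and $s=s_0/\vartheta$, therefore gives
$$\int_A^{A'}R(r,s_0/\vartheta)\,dr>A\ge\eta.\tag{14}$$

*Case 1: $\bar s(A')\ge\vartheta s_0$.* Then $\mu(r)\ge R(r,s_0/\vartheta)$ on $[A,A']$, and (14) gives $\int_A^{A'}\mu\ge\eta$.

*Case 2: $\bar s(A')<\vartheta s_0$.* By convexity and the definition of $\bar s$,
$$\int_0^AR(r,\vartheta s_0)\,dr\le\vartheta\eta,\qquad\int_0^{A'}R(r,\vartheta s_0)\,dr>\eta.$$
The integrand is nonincreasing, hence bounded on $[A,A']$. So its integral over $[0,A'']$ equals $\eta$ for some $A''\in(A,A')$. For $r\le A''$ we have $\bar s(r)\ge\vartheta s_0$, whence
$$\int_A^{A''}\mu(r)\,dr\ge\int_A^{A''}R(r,\vartheta s_0)\,dr\ge(1-\vartheta)\eta.$$

In both cases $\int_A^{A'}\mu\ge(1-\vartheta)\eta$. This proves (13) if $\mu_*=\mu$ on $[A,A']$. Otherwise $\mu(r_0)>\eta/r_0$ for some $r_0\in[A,A']$. Then $\mu_*\ge\eta/r_0$ on $[r_0/2,r_0]$, and (13) holds again.

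Finally, let $A_1=2\Lambda$ and $A_{i+1}=2A_i'$. The intervals $[A_i/2,A_i']$ do not overlap. Choose $n$ with $n(1-\vartheta)\eta/2>E$ and set $M=A_n'$. If (11) failed on all of $[T-M,T-\Lambda]$, then (12) and (13) would contradict the assumed integral bound. □

**THEOREM 3.1.** *Let $H$ be any real Hilbert space and let* (1) *be admissible. Assume* (P1)–(P3) *and* (C), *and let $(x^k)$ be generated by* (3)–(4) *under* (5)–(6). *Then:*

*(i) $(x^k)$ is bounded and $\operatorname{dist}(x^k,S_\eta)\to0$ for every $\eta>0$.*

*(ii) All weak cluster points of $(x^k)$ belong to $S$. If $S=\{\bar x\}$, then $x^k\rightharpoonup\bar x$.*

*(iii) If $h$ and the $c_i$ are bounded on bounded sets, then $h(x^k)\to\bar h$ and $c(x^k)\to0$.*

PROOF. (i) Boundedness was proved in Lemma 2.2. Fix $\eta\in(0,1)$, and take $M$ from Lemma 3.1 with $\theta=1-\eta$ and $E=KD^2+1$. By (9), the lemma applies at $T=t_N$ for all large $N$.

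Let $t\in[t_j,t_{j+1})$ satisfy (11). Since $T-t\ge\Lambda\ge\max\{1,\lambda_j\}$ and $Q$ is nondecreasing in time, each of $e_j$, $d_j^2$ and $Q_j(\theta c(y^j))$ is at most $\eta$. For the same reasons,
$$(t_N-t_j)e_j\le2\eta,\qquad\sum_{j\le k<N}\lambda_kQ_k(\theta c(y^j))\le2\eta.$$
Set $v=\bar x+\theta(y^j-\bar x)\in\mathbb B$. By convexity, $h(v)^+\le e_j$ and $c(v)\le\theta c(y^j)$. Summing (8) over $j\le k<N$ gives
$$\|x^N-v\|^2\le(\sqrt\eta+\eta D)^2+4K\eta+o(1)\qquad(N\to\infty).$$
We have $j\to\infty$ as $N\to\infty$, and $Q_j(c(v))\le\eta$. By (P2), $v\in S_\eta$ for large $N$. Thus
$$\limsup_N\operatorname{dist}(x^N,S_\eta)^2\le(\sqrt\eta+\eta D)^2+4K\eta.$$
Since $S_\eta\subset S_{\eta_0}$ for $\eta\le\eta_0$, letting $\eta\to0$ proves that $\operatorname{dist}(x^N,S_{\eta_0})\to0$ for every $\eta_0>0$.

(ii) Each $S_\eta$ is closed and convex, so by (i) it contains all weak cluster points. The intersection of these sets is $S$.

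(iii) The functions are Lipschitz on bounded sets, so (i) gives $c(x^k)\to0$ and $\limsup h(x^k)\le\bar h$. By (ii) and weak lower semicontinuity, $\liminf h(x^k)\ge\bar h$. □

REMARK 3.1. The algorithm entered the proof only through (7). Suppose that $f_k$ is the sum of a function in $\Gamma_0(H)$ and a convex function with $L_k$-Lipschitz gradient, and that $\sup_k\lambda_kL_k<1$. The forward-backward step then satisfies (7) with $y^k=x^{k+1}$, $\alpha_k=\lambda_k$, $\delta_k=0$ and $\gamma=1-\sup_k\lambda_kL_k$. Theorem 3.1 therefore covers this method as well.

EXAMPLE 3.1. *Power penalties.* Let $P_k(s)=b_k(s^+)^a$ with $a\ge1$ and $0<b_k\nearrow\infty$, and put $b(t)=b_k$ on $[t_k,t_{k+1})$. Eliminating $s$, we see that (C) holds if and only if, for each $A$,
$$\inf_{\tau\ge M}\frac1{b(\tau+A)}\int_{\tau-M}^\tau b\ \longrightarrow\ \infty\qquad(M\to\infty).$$
Since $b(\tau)\le b(\tau+A)$ and $\int_\tau^{\tau+A}b\le A\,b(\tau+A)$, it is equivalent to require this for $A=0$:
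$$\inf_{\tau\ge M}\frac1{b(\tau)}\int_{\tau-M}^\tau b\ \longrightarrow\ \infty\qquad(M\to\infty).\tag{15}$$
As the steps are bounded, (15) amounts to
$$\frac1{b_r}\sum_{p\le k<r}\lambda_kb_k\to\infty\quad\text{whenever }t_r-t_p\to\infty.\tag{16}$$
With constant steps, (16) holds if $b_{k+1}/b_k\to1$ and fails if $\liminf b_{k+1}/b_k>1$. □

EXAMPLE 3.2. *Viscosity method.* Let $f,h\in\Gamma_0(H)$, with $\max\{f,h\}$ coercive and $h$ finite at some minimizer of $f$. Apply the DHP-PPA to $f+\varepsilon_kh$, where $\varepsilon_k\searrow0$, using steps $\hat\lambda_k$ and errors $\hat\delta_k$ such that
$$\sup_k\hat\lambda_k\varepsilon_k<\infty,\qquad\sum\hat\lambda_k\varepsilon_k=\infty,\qquad\sum\hat\lambda_k\hat\delta_k<\infty.$$
Dividing the objective by $\varepsilon_k$ turns this into (3)–(4) with
$$c_1=f-\min f,\qquad P_k(s)=s^+/\varepsilon_k,\qquad\lambda_k=\hat\lambda_k\varepsilon_k,\qquad\delta_k=\hat\delta_k/\varepsilon_k.$$
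Here $S$ is the set of minimizers of $h$ over $\operatorname{Argmin}f$. By (16), condition (C) becomes
$$\varepsilon_r\sum_{p\le k<r}\hat\lambda_k\to\infty\quad\text{whenever}\quad\sum_{p\le k<r}\hat\lambda_k\varepsilon_k\to\infty.\tag{17}$$
Under (17), Theorem 3.1 answers the question in [1, Remark 4.4], in any Hilbert space. By Theorem 1.1, (17) cannot be weakened in infinite dimension.

Now let $\hat\lambda_k\equiv1$. Taking $p=0$ shows that (17) forces $k\varepsilon_k\to\infty$. Conversely, suppose that $k\varepsilon_k\nearrow\infty$. If $\varepsilon_r(r-p)\le A$ and $r$ is large, then $p\ge r/2$. Hence $\varepsilon_k\le2\varepsilon_r$ for $p\le k<r$, and $\sum_{p\le k<r}\varepsilon_k\le2A$. So (17) holds. □

EXAMPLE 3.3. *Exponential and related penalties.* Consider the scheme $P_k(s)=\varepsilon_k\psi(s/\varepsilon_k)$ of [6, 11], with $\varepsilon_k\searrow0$. Let $\psi\in\Gamma_0(\mathbb R)$ be nondecreasing and finite near $0$, with $\psi(a)/a\to0$ at $-\infty$ and $\psi(a)/a\to\infty$ at $+\infty$. Put $\psi_0=\psi-\psi(0)$. By convexity, $\varepsilon\psi_0(s/\varepsilon)$ is nonincreasing in $\varepsilon$, and (P1)–(P3) hold. With $\varepsilon(t)=\varepsilon_k$ on $[t_k,t_{k+1})$, consider the condition
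$$\varepsilon(t+1)/\varepsilon(t)\to1\qquad(t\to\infty).\tag{18}$$

*Condition* (18) *implies* (C) *for every such $\psi$.* Let $M\ge A/\eta$ and $\tau'=\tau-A/\eta$. The premise of (C) gives $Q(\tau',s)\le\eta$. If $M$ is large, (18) gives $\varepsilon(\tau+A)\ge\theta\varepsilon(\tau')$, and so
$$Q(\tau+A,\theta s)\le\varepsilon(\tau')\psi_0\big(s/\varepsilon(\tau')\big)\le\eta.$$

*The converse holds if $\psi(a)\to\infty$ and $\psi(\theta a)/\psi(a)\to0$ as $a\nearrow\sup\operatorname{dom}\psi$, for each $\theta\in(0,1)$.* This includes $\psi(a)=e^a$ and the shifted barrier $\psi(a)=-\log(1-a)$. If (18) fails, there are $\theta\in(0,1)$ and $\tau_n\to\infty$ with $\varepsilon(\tau_n+1)\le\theta^2\varepsilon(\tau_n)$. Choose $a_n>0$ with $\varepsilon(\tau_n)\psi_0(a_n)=1$, and set $s_n=\theta\varepsilon(\tau_n)a_n$. Then
$$Q(\tau_n,s_n)=\frac{\psi_0(\theta a_n)}{\psi_0(a_n)}\to0,\qquad Q(\tau_n+1,\theta s_n)\ge\theta^2\varepsilon(\tau_n)\psi_0(a_n)=\theta^2.$$
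Hence (C) fails for $A=1$ and $\eta<\theta^2$.

The admissible schedules do depend on the penalty. With unit steps, halve $\varepsilon_k$ whenever $k$ is a perfect square. This schedule satisfies (16) for the quadratic penalty with $b_k=1/\varepsilon_k$, but it violates (18). □

## 4. Necessity of the parametrization condition

**THEOREM 4.1.** *Let $(P_k)$ satisfy* (P1)–(P3), *let $(\lambda_k)$ be positive, bounded and nonsummable, and suppose that* (C) *fails. On any infinite-dimensional $H$ there are a strictly convex coercive function $h$ with Lipschitz gradient and a Lipschitz convex function $c\ge0$ such that:*

*(i) $0$ is the unique minimizer of $h$ subject to $c\le0$.*

*(ii) For every starting point, the exact iteration for $f_k=h+P_k\circ c$ has no weak limit.*

The construction uses one distinguished coordinate $u$ and infinitely many auxiliary coordinates $w_n$. While the penalty hardly acts on $w_n$, the objective slowly pushes $w_n$ away from zero. The penalty then pushes it back within a bounded time, and this displaces $u$ by a fixed amount. The process repeats for each $n$.

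### 4.1 A preliminary result

**LEMMA 4.1.** *If* (C) *fails, there are $A>0$, $B\ge1$, $\eta\in(0,A]$ and $\theta\in[3/4,1)$ with the following property. One can find indices $p<q<r$ and a level $s>0$, with $t_q-t_p$ arbitrarily large and $s$ arbitrarily small, such that*
$$t_r-t_q\le B,\qquad\sum_{p\le k<q}\lambda_kQ_k(s)\le A,\tag{19}$$
$$\sum_{q\le k<r}\lambda_kQ_k(\theta s)\le\eta<\sum_{q\le k<r}\lambda_kQ_k(s')\quad\text{for all }s'>\theta s.\tag{20}$$

PROOF. There are $A,\eta,\theta$ such that, for every $M$, some $\tau\ge M$ and $\tilde s>0$ satisfy
$$\int_{\tau-M}^\tau Q(t,\tilde s)\,dt\le A,\qquad Q(\tau+A,\theta\tilde s)>\eta.$$
This remains true if we decrease $\eta$ or increase $\theta$, so we may take $\eta\le A$ and $\theta\ge3/4$. Since $\frac M2Q(M/2,\tilde s)\le A$, hypothesis (P2) shows that $\tilde s\to0$ as $M\to\infty$.

Let $p$ be the first index with $t_p\ge\tau-M$, let $q$ be the last with $t_q\le\tau$, and let $r$ be the first with $t_r\ge\tau+A+1$. Then $t_q-t_p\ge M-2\Lambda$ and $t_r-t_q\le B:=A+1+2\Lambda$.

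The function $\sum_{q\le k<r}\lambda_kQ_k$ is lower semicontinuous and nondecreasing. It tends to $0$ at $0$ and exceeds $\eta$ at $\theta\tilde s$. Define $s$ so that $\theta s$ is the largest point where this function is at most $\eta$. Then $0<s<\tilde s$, and (19)–(20) hold. □

### 4.2 Construction of the program

With the constants of Lemma 4.1, set
$$\kappa=\frac{1-\theta}4,\qquad L=\max\Big\{1,\frac{2\sqrt A}\kappa\Big\},\qquad\omega=\min\Big\{\kappa,\frac\eta{4L}\Big\},$$
and, for $n\ge1$, $\omega_n=2^{-n}\omega$ and $\theta_n=\omega_n/(nL)$. Starting from $T_0=0$, make the following choices for $n=1,2,\dots$

1. Put $a_n=\omega_n/\big(L(B+T_{n-1})\big)$.
2. Take $p_n,q_n,r_n,s_n$ from Lemma 4.1 with $t_{q_n}-t_{p_n}\ge\max\{1/a_n,T_{n-1}\}$ and $s_n\le a_n/n$. For $n\ge2$, also require $2s_n<\theta_{n-1}s_{n-1}$.
3. Choose $k_n$ with $Q_{k_n}(\theta_ns_n)\ge2L$, and put $T_n=T_{n-1}+t_{k_n}+nL$.

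Note that $s_n\searrow0$, $T_n\nearrow\infty$ and $L\sum a_n\le\omega/B\le1$. For $x=(u,w)\in\mathbb R\times\ell^2$, define
$$\ell_n(x)=\frac{w_n^++(w_n-u)^+}L,\qquad c(x)=\sup_ns_n\ell_n(x),$$
$$h_0(x)=\tfrac12u^2+\tfrac12\sum_na_n(w_n-L)^2,\qquad h(x)=h_0(x)+\tfrac12\big[(\|w\|-2L)^+\big]^2.\tag{21}$$
These functions have the regularity required in Theorem 4.1. The origin is feasible, and every feasible point has $w_n\le0$ for all $n$. Hence the origin is the unique solution.

A general infinite-dimensional space can be written as $(\mathbb R\times\ell^2)\oplus H'$. We then add half the squared norm of the $H'$ component to $h$. The iteration decouples, so it suffices to work in $\mathbb R\times\ell^2$.

### 4.3 Failure of weak convergence

PROOF OF THEOREM 4.1. Only (ii) remains. Let $x^k=(u^k,w^k)$ be the exact iterates for $h_0+P_k\circ c$, starting from $x^0=0$. Step 2 will show that they are also the iterates for $h+P_k\circ c$.

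*Step 1: the optimality system.* We show by induction that $u^k\ge0$ and $0\le w_n^k\le L$, and derive the equations of the iteration along the way.

First, $c(x^{k+1})>0$. Otherwise $w_n^{k+1}\le0$ for all $n$. The directional derivative of the proximal objective at $x^{k+1}$ along the coordinate $w_n$ would then be at most
$$-a_nL+2s_nP_k'(0+)/L.$$
This is negative for large $n$, because $P_k'(0+)$ is finite and $s_n\le a_n/n$. That contradicts minimality.

Consequently $c$ is a finite maximum near $x^{k+1}$. Call $n$ *active* if $s_n\ell_n(x^{k+1})=c(x^{k+1})$. Since $c$ is continuous and $P_k$ is nondecreasing and continuous at $c(0)=0$, the chain rule
$$\partial(P_k\circ c)(x)=\bigcup_{\mu\in\partial P_k(c(x))}\mu\,\partial c(x)$$
applies [18, §2.8]. It provides $\mu\in\partial P_k(c(x^{k+1}))$ and convex weights $\pi_n$, supported on the active indices, such that with $\varphi_n^k=\lambda_k\mu\pi_ns_n/L\ge0$,
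$$(1+\lambda_k)u^{k+1}=u^k+\sum_n\chi_n\varphi_n^k,\tag{22}$$
$$w_n^{k+1}=w_n^k+\lambda_ka_n(L-w_n^{k+1})-(\xi_n+\chi_n)\varphi_n^k.\tag{23}$$
Here $\xi_n,\chi_n\in[0,1]$ are subgradients of $s\mapsto s^+$ at $w_n^{k+1}$ and $w_n^{k+1}-u^{k+1}$ respectively.

By (22), $u^{k+1}\ge0$. If $n$ is active, then $\ell_n(x^{k+1})>0$, which forces $w_n^{k+1}>0$. If $n$ is not active, (23) gives the same conclusion. Thus $\xi_n=1$ for all $n$, and (23) also gives $w_n^{k+1}\le L$. This completes the induction. In particular,
$$w_n^k/L\le\ell_n(x^k)\le2w_n^k/L\le2.$$
For later use, convexity of $P_k$ yields
$$\mu\ge\frac{Q_k(s)}s\ \text{ if }0<s\le c(x^{k+1}),\qquad\mu\le\frac{Q_k(s)}{s-c(x^{k+1})}\ \text{ if }s>c(x^{k+1}).\tag{24}$$

*Step 2: at most one auxiliary coordinate is large at any time.* Let $W_n^k=\sum_{i\le n}w_i^k$, with $W_0^k=0$. Suppose that $b\in[\theta_n,1]$ and that $\ell_i(x^{k+1})\ge b$ for some $i\le n$. Then $c(x^{k+1})\ge bs_n>2s_{n+1}$, so no index beyond $n$ is active. By (24),
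$$\sum_{i\le n}\varphi_i^k\ge\lambda_k\mu s_n/L\ge\lambda_kQ_k(bs_n)/L.$$
Summing (23) over $i\le n$, we obtain
$$W_n^{k+1}\le W_n^k+\lambda_k\big[\omega/B-Q_k(bs_n)/L\big].\tag{25}$$

If $W_n^{k+1}>\omega_n$, this applies with $b=\theta_n$. Hence, for $k\ge k_n$,
$$W_n^{k+1}\le\max\{\omega_n,\,W_n^k-\lambda_k\}.$$
Since $W_n^k\le nL$, it follows that
$$W_n^k\le\omega_n\quad\text{whenever }t_k\ge T_n.\tag{26}$$
On the other hand, (23) gives $w_n^k\le a_nLt_k$, which is at most $\omega_n$ when $t_k\le T_{n-1}$. So if $T_{n-1}\le t_k<T_n$, then $w_i^k\le\omega_i$ for all $i\ne n$. Therefore $\|w^k\|\le L+\omega\le2L$ for every $k$.

The nonnegative function $h-h_0$ thus vanishes at all the iterates. Consequently $(x^k)$ is also the exact sequence for $h+P_k\circ c$.

*Step 3: the coordinate $w_n$ becomes large.* Fix $n$ and write $p,q,r$ for $p_n,q_n,r_n$. Let $b\in\{1,\theta\}$, and suppose that $w_n^{k+1}\le(b-\kappa)L/2$. If $n$ is active, then $c(x^{k+1})\le(b-\kappa)s_n$, and (24) gives $\varphi_n^k\le\lambda_kQ_k(bs_n)/(\kappa L)$. If $n$ is not active, this bound is trivial. By (23),
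$$w_n^{k+1}\ge w_n^k+\tfrac12\lambda_ka_nL-\frac{2\lambda_kQ_k(bs_n)}{\kappa L}.\tag{27}$$
By (19) and (20), the subtracted terms add up to at most $2A/(\kappa L)\le\kappa L/2$ in each of two cases: $b=1$ with $p\le k<q$, and $b=\theta$ with $q\le k<r$.

Take $b=1$. If $w_n^k\le(1-\kappa)L/2$ for all $k\in(p,q]$, sum (27) from $p$ and use $a_n(t_q-t_p)\ge1$. Otherwise, sum it from the last index in $(p,q]$ at which this bound is exceeded. Either way,
$$w_n^q\ge(1-2\kappa)L/2.\tag{28}$$
Now take $b=\theta$. By (28), $w_n^q>(\theta-\kappa)L/2$. Given $k\in[q,r]$, sum (27) from the last index in $[q,k]$ at which $w_n$ exceeds this threshold. We get
$$w_n^k\ge(\theta-2\kappa)L/2\ge L/4\qquad(q\le k\le r).\tag{29}$$

*Step 4: the coordinate $u$ is displaced.* Let $u_*=\omega/(5(1+B))$. Suppose, for a contradiction, that $u^k\le u_*$ for all $k\in[q,r]$. By (29), $\chi_n=1$ at each step $q\le k<r$. Summing (22) gives
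$$\sum_{q\le k<r}\varphi_n^k\le(1+B)u_*=\omega/5.$$
By (23), $w_n^k\ge w_n^q-2\omega/5$ for $k\in[q,r]$. Together with (28), this yields
$$\ell_n(x^k)=\frac{2w_n^k-u^k}L\ge1-2\kappa-\frac\omega L\ge\theta+\kappa\qquad(q\le k\le r).$$
So (25) applies with $b=\theta+\kappa$ at each of these steps. By (19) and (20),
$$W_n^r\le W_n^q+\omega-\eta/L\le W_n^q-3\omega.$$
However, $t_q\ge T_{n-1}$, so (26) gives $W_{n-1}^q\le\omega$. Hence
$$W_n^r\ge w_n^r\ge w_n^q-\omega\ge W_n^q-2\omega,$$
which is a contradiction. Since $q_n\to\infty$, we conclude that $u^j>u_*$ for infinitely many $j$.

*Step 5: arbitrary starting points.* Let $\tilde x^k=(\tilde u^k,\tilde w^k)$ be any exact sequence for $(f_k)$. The function $f_k-\frac12u^2$ is convex, so monotonicity of its subdifferential gives
$$2\sum_k\lambda_k(u^{k+1}-\tilde u^{k+1})^2\le\|x^0-\tilde x^0\|^2.$$
By (22), $u^{k+1}\ge e^{-\lambda_k}u^k$. Hence each $j$ with $u^j>u_*$ is followed by steps of total length at least $1$ along which $u^{k+1}\ge u_*e^{-1-\Lambda}$. As the series above converges,
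$$\limsup_k\tilde u^k\ge u_*e^{-1-\Lambda}>0.$$
By Lemma 2.2(iii), the origin is a weak cluster point of $(\tilde x^k)$. So this sequence has no weak limit. □

PROOF OF THEOREM 1.1. Theorem 3.1 gives (a)⇒(b). Under (b), all weak cluster points are optimal, and the programs in (c) have a unique solution. Thus (b)⇒(c). Theorem 4.1 gives (c)⇒(a). □

## 5. Extension: steepest descent and jointly convex schemes

We first consider the viscosity flow studied in [2, 3, 4]:
$$\dot x(t)+\partial\big(f+\varepsilon(t)h\big)(x(t))\ni0.\tag{30}$$
A solution is a locally absolutely continuous curve on $[0,\infty)$ that satisfies (30) almost everywhere. The sets $S$ and $S_\eta$ refer to the constraint $c=f-\min f$. The analogue of (17) is
$$(\tau-\tau')\,\varepsilon(\tau)\to\infty\quad\text{whenever}\quad\int_{\tau'}^\tau\varepsilon\to\infty.\tag{31}$$
It fails for $\varepsilon(t)=1/(1+t)$.

**THEOREM 5.1.** *Let $\varepsilon:[0,\infty)\to(0,\infty)$ be nonincreasing and nonintegrable, with limit $0$.*

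*(i) Assume* (31), *and let $f,h$ be as in Example 3.2. Every solution of* (30) *is bounded and satisfies $\operatorname{dist}(x(t),S_\eta)\to0$ for all $\eta>0$.*

*(ii) If* (31) *fails, there are convex functions $f,h$ on $\mathbb R\times\ell^2$ with Lipschitz gradients, $h$ strictly convex and coercive, such that $S=\{0\}$ and the solution starting from $0$ does not converge weakly to $0$.*

PROOF. (i) Take $\int_0^t\varepsilon$ as the new time variable, as in [4], and let $b$ be $1/\varepsilon$ in the new time. Then (31) becomes (15), so $Q(t,s)=b(t)s$ satisfies (C) by the argument of Example 3.1. Normalize $\bar h=0$. For almost every $t$ and all $v$,
$$\frac d{dt}\|x(t)-v\|^2+2\big[h(x(t))+b(t)c(x(t))\big]\le2\big[h(v)+b(t)c(v)\big].\tag{32}$$
As in Lemma 2.2, for large $t$ the function $h+b(t)c$ is positive outside a fixed ball. Taking $v=\bar x$ shows that $x(\cdot)$ is bounded.

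Let $\mathbb B$ be a closed ball of diameter $D$ containing $\bar x$ and the trajectory. As before, $h+b(t)c\ge h^++\frac12b(t)c-o(1)$ uniformly on $\mathbb B$. Put $e(t)=h(x(t))^+$ and $s(t)=c(x(t))$. By (32) with $v=\bar x$, the hypothesis of Lemma 3.1 holds with $E=D^2+1$ for every fixed $M$ and all large $T$.

Apply that lemma with $\Lambda=1$ and $\theta=1-\eta$. Integrating (32) over $[t,T]$ with $v=\bar x+\theta(x(t)-\bar x)$ gives
$$\|x(T)-v\|^2\le\eta^2D^2+4\eta,$$
and $v\in S_\eta$ for large $T$. We conclude as in Theorem 3.1(i).

(ii) There is $A>0$ such that intervals $[\tau-l,\tau]$ with $l\varepsilon(\tau)\le A$ can carry an arbitrarily large integral of $\varepsilon$. Their lengths are then arbitrarily large too. Starting from $T_0=0$, make the following choices for $n\ge1$.

1. Put $a_n=2^{-n}/(1+\varepsilon(0)T_{n-1})$.
2. Take such an interval $[\tau_n-l_n,\tau_n]$, with $l_n\ge2^n$, on which $a_n\int\varepsilon\ge2$. Put $\phi_n=1/(16l_n)$.
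3. Choose $T_n\ge T_{n-1}+1$ such that $\bar w_n(t):=a_n\int_0^t\varepsilon(r)e^{-\phi_n(t-r)}dr\le2^{-n}$ for $t\ge T_n$.

Define $h_0$ and $h$ by (21) with $L=1$, and set
$$f(u,w)=\tfrac12\sum_n\phi_n\big(w_n^2+[(w_n-u)^+]^2\big).$$
Then $\operatorname{Argmin}f=\{u\ge0,\ w=0\}$ and $S=\{0\}$. The flow of $f+\varepsilon(t)h_0$ is
$$\dot u=-\varepsilon u+\sum_n\phi_n(w_n-u)^+,\qquad\dot w_n=\varepsilon a_n(1-w_n)-\phi_n\big[w_n+(w_n-u)^+\big].$$
Starting from $0$, it preserves $u\ge0$ and $0\le w_n\le\min\{1,\bar w_n\}$. Hence $w_n(t)\le2^{-n}$ for $t\notin(T_{n-1},T_n)$, and $\|w(t)\|\le2$ for all $t$. The curve therefore solves (30).

We have $\frac d{dt}(1-w_n)\le-\varepsilon a_n(1-w_n)+2\phi_n$. Integrating from $\tau_n-l_n$ gives
$$1-w_n\le e^{-2}+4\phi_nl_n\le\tfrac12\quad\text{on }[\tau_n,\tau_n+l_n].$$
On this interval $\int\varepsilon\le A$. Let $U$ be the maximum of $u$ there. If $U\le1/4$, integrating the equation for $u$ gives $U\ge-AU+1/64$. In every case $U\ge1/(64(1+A))$. Since $\tau_n\to\infty$, the coordinate $u(t)$ does not tend to $0$. □

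Finally, (18) is sufficient for any closed approximation scheme that is convex in the pair $(x,\varepsilon)$. Extended by closure to $\varepsilon=0$, such schemes include the Moreau–Yosida regularization and, for continuous data, the log-exp and penalty/barrier schemes of [1, Examples 3.2 and 3.3].

**THEOREM 5.2.** *Let $F\in\Gamma_0(H\times\mathbb R)$, and suppose that $F(\cdot,0)$ attains a finite minimum. Let $\varepsilon_k\searrow0$ satisfy* (18), *and assume that each $f_k=F(\cdot,\varepsilon_k)$ is proper. If a sequence generated by* (3)–(4) *under* (5)–(6) *is bounded, then all its weak cluster points minimize $F(\cdot,0)$.*

PROOF. Let $\bar x$ minimize $F(\cdot,0)$, and normalize $F(\bar x,0)=0$. By Lemma 2.1, the points $\bar x$, $x^k$ and $y^k$ lie in a ball of some diameter $D$. Weak lower semicontinuity of $F$ gives $\liminf f_k(y^k)\ge0$. Put $e_k=f_k(y^k)^++d_k^2/\lambda_k$, with interpolation $e(t)$ as before.

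For $j\le k$ set $v^{j,k}=\bar x+(\varepsilon_k/\varepsilon_j)(y^j-\bar x)$. Joint convexity gives
$$f_k(v^{j,k})\le(\varepsilon_k/\varepsilon_j)\,e_j.$$
Replacing $v^{j,k}$ by $v^{j,k+1}$ changes the squared distance to $x^{k+1}$ by at most $2D^2(\varepsilon_k-\varepsilon_{k+1})/\varepsilon_j$.

Sum (7) with $v=v^{0,k}$. We obtain a constant $E$, independent of $M$, such that $\int_{t_N-M}^{t_N}e\le E$ for every fixed $M$ and all large $N$. Given $\eta>0$, take $M=\Lambda\exp(1+E/\eta)$. Since $\int_\Lambda^M\eta\,dr/r>E$, some $t\in[t_N-M,t_N-\Lambda]$ satisfies $(t_N-t)e(t)\le\eta$.

Let $t\in[t_j,t_{j+1})$. Then $e_j\le\eta$, $d_j^2\le\eta$ and $(t_N-t_j)e_j\le2\eta$. Summing (7) with $v=v^{j,k}$ gives
$$\|x^N-v^{j,N}\|^2\le d_j^2+2\sum_{j\le k<N}\alpha_k(e_j+\delta_k)+2D^2(1-\varepsilon_N/\varepsilon_j).$$
By (6) and (18), the right-hand side is at most $C\eta+o(1)$, with $C$ independent of $\eta$. Also, $F(v^{j,N},\varepsilon_N)\le\eta$.

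As in Theorem 3.1, the distance from $(x^N,0)$ to each closed convex set $\{F\le\eta_0\}$, $\eta_0>0$, therefore tends to $0$. Every weak cluster point $x$ of $(x^N)$ thus satisfies $F(x,0)\le0$. □

REMARK 5.1. The exponential penalty is jointly convex. By Example 3.3 and Theorem 4.1, condition (18) cannot be weakened in Theorem 5.2 when $\dim H=\infty$.
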